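# Stochastic Makespan Scheduling with Bandit Feedback: $2^n$ versus $m^n$

Claude

*Autonomous unpublished manuscript*

## Abstract

Benadè, Das and Lavastida (SPAA 2025) showed that a scheduler who sees only the cost of each schedule can minimize the total completion time of $n$ stochastic jobs with regret $\mathrm{poly}(n)\sqrt{T\log T}$ over $T$ periods. They asked what is possible for makespan. We prove exponential lower bounds and determine the base of the exponential.

Fix the number $m$ of identical machines, and ignore factors polynomial in $n$ and $\log T$. For independent job sizes, the minimax regret is $\sqrt{2^nT}$ when $m\ge4$ and $T\ge(m^2/2)^n$, and also when $m=3$ and $T\ge(2n)^n$. For independent sizes and $m\ge4$, we further show that $2^n$ periods are necessary and sufficient to bring the per-period regret below a small inverse polynomial. For correlated sizes and $m\ge2$, the minimax regret is $\min\{T,\sqrt{m^nT}\}$ at every horizon. Our upper bounds are information theoretic and do not give efficient algorithms.

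**Keywords:** stochastic load balancing, bandit feedback, minimax regret

## 1 Introduction

A scheduler who does not know the distribution of job sizes has to learn from the schedules it runs. Benadè, Das and Lavastida [3] studied this task when each run reveals a single number, its cost. For total completion time they obtained regret $O(\frac{n^5}{m}\sqrt{T\log T})$. That objective is linear in the job sizes, so $n$ means determine the best schedule. They closed by asking for low-regret algorithms for makespan, which is not linear.

We keep their model and change the objective. There are $n$ jobs and $m$ identical machines, where $2\le m\le n$. A schedule $\sigma:[n]\to[m]$ splits the jobs into *blocks* $A_i=\sigma^{-1}(i)$. For sizes $P\in[0,1]^n$, write $P(A)=\sum_{j\in A}P_j$ and
$$\mathrm{cost}(\sigma,P)=\max_{i\in[m]}P(A_i).$$
In each of $T\ge2$ periods, the algorithm picks a schedule $\sigma^t$. A fresh vector $P^t$ is drawn from an unknown distribution $\mathcal D$, and only $\mathrm{cost}(\sigma^t,P^t)$ is revealed. With $\mu(\sigma)=\mathbb E[\mathrm{cost}(\sigma,P)]$ and $\mathrm{OPT}=\min_\sigma\mu(\sigma)$, the regret is
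$$\mathbb E\Big[\sum_{t=1}^T\mu(\sigma^t)\Big]-T\cdot\mathrm{OPT}.$$
Let $R_{\rm cor}$ be the minimax regret over all distributions, and $R_{\rm ind}$ the minimax regret over product distributions. Algorithms may be randomized, may know $T$, and have unlimited computation.

Treating every schedule as a separate arm gives regret $O(n\sqrt{m^nT})$ [1]. This ignores everything that different schedules have in common, which raises the following question.

> *How much does the structure of makespan scheduling save over exploring all $m^n$ schedules?*

### 1.1 Our Contributions

The answer depends on whether the sizes are independent, a distinction that plays no role in the guarantees of [3]. Below, $\tilde O$ and $\tilde\Omega$ hide polynomials in $n$ and $\log T$, and all implied constants and degrees are absolute.

**Independent Sizes:** Independence lets an algorithm learn about $2^n$ blocks in place of $m^n$ schedules. We give one bound for long horizons and one for short horizons.

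**Theorem 1.1.** *For all $2\le m\le n$:*

*(a) $R_{\rm ind}=\tilde O(\sqrt{2^nT}+m^n)$.*

*(b) $R_{\rm ind}\le\varepsilon T+2^n(n/\varepsilon)^{O(m)}$ for every $\varepsilon\in(0,1)$.*

**Lower Bound:** A product distribution consists of only $n$ one-dimensional laws, so one might expect a much larger saving. Our main result rules this out.

**Theorem 1.2.** *Let $3\le m\le n-2$. If $m=3$, assume also that $T\ge(2n)^n$. Then*
$$R_{\rm ind}=\tilde\Omega\big(\min\{T,\sqrt{2^{n-m}\,T}\}\big).$$

For fixed $m$, the two theorems give $R_{\rm ind}=\sqrt{2^nT}$ up to polynomial factors at the long horizons stated in the abstract. The base $2$ does not depend on the number of machines.

**Correlated Sizes:** Without independence, the saving is at most polynomial for fixed $m$.

**Theorem 1.3.** *For $2\le m\le n/2$ and every $T$,*
$$n^{-O(m)}\min\{T,\sqrt{m^nT}\}\le R_{\rm cor}\le O(n)\min\{T,\sqrt{m^nT}\}.$$
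*The lower bound holds even if the load of every machine is revealed.*

The theorems also locate the horizon at which accurate learning becomes possible. Fix $m\ge4$ and a sufficiently large constant $c$. Up to $\mathrm{poly}(n)$ factors, the first $T$ with minimax regret at most $T/n^c$ is $2^n$ for independent sizes and $m^n$ for correlated sizes.

### 1.2 Related Work

Kleinberg, Rabani and Tardos [11] and Gupta et al. [8] give approximation algorithms for stochastic makespan with known distributions. A sequel to [3] obtains approximate-regret guarantees for other objectives through local search [4]. We know of no published bounds for the present problem beyond those for generic bandits.

The closest lower bounds concern choosing $k$ of $n$ items under a non-linear reward. Simchowitz, Jamieson and Recht [15] plant a parity dependence in one subset, and Theorem 1.3 adapts this idea. Their regret bound loses a factor $2^{O(k)}$. Chen, Han and Wang [6] prove a $\sqrt{n^kT}$ rate for non-polynomial links with correlated items, with an unspecified dependence on $k$. Our blocks have size proportional to $n$, so such losses would obscure the base. The paper [15] also studies independent Bernoulli items and explains how a maximum hides information, an obstacle we meet in Section 2.2.

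Several of our tools are standard. Elimination with optimal designs is described in [10, 12], averaged design criteria go back to Läuter [13], and variance-weighted designs are used for logistic bandits [9]. Harmonic-number estimators of logarithms are familiar from entropy estimation [7]. Sampling only what earlier samples fail to predict follows Strehl and Littman [16]. Our hard instances use the fact that smooth noise erases lattice structure, as in [14], and pairwise masks like those of Chaum [5].

## 2 Proofs of the Results

### 2.1 Independent Sizes: Long Horizons

For $y\ge0$, let $F_A(y)=\Pr[P(A)\le y]$. By independence,
$$p_\sigma(y):=\Pr[\mathrm{cost}(\sigma,P)\le y]=\prod_iF_{A_i}(y),\qquad \mu(\sigma)=\int_0^n(1-p_\sigma(y))\,dy.$$
Put $d=2^n$, and let $x_\sigma\in\{0,1\}^d$ indicate the nonempty blocks of $\sigma$. Set $\vartheta_A(y)=-\ln F_A(y)$ if $F_A(y)>0$, and $\vartheta_A(y)=0$ otherwise. Whenever $p_\sigma(y)>0$,
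$$\ell_\sigma(y):=-\ln p_\sigma(y)=\langle x_\sigma,\vartheta(y)\rangle.\tag{1}$$

We thus have a $d$-dimensional linear model at each threshold. Our predictions will combine exponentially many estimates of logarithms, so these need very small bias. Let $H_k$ be the $k$th harmonic number, with $H_0=0$.

**Lemma 2.1.** *Let $X\sim\mathrm{Bin}(b,p)$ with $bp\ge1$, and let $U=H_b-H_X$. Then $|\mathbb EU+\ln p|\le e^{-bp}$ and $\mathrm{Var}\,U\le2/(bp)$.*

*Proof.* From $H_k=\int_0^1\frac{1-(1-u)^k}{u}du$ and $\mathbb E(1-u)^X=(1-pu)^b$ we get
$$\mathbb EU=-\ln p-\int_p^1\frac{(1-u)^b}{u}\,du.$$
The integral lies between $0$ and $e^{-bp}/(bp)$. For $X'\sim\mathrm{Bin}(b-1,p)$, the Efron–Stein inequality gives
$$\mathrm{Var}\,U\le bp\,\mathbb E\frac1{(X'+1)^2}\le2bp\,\mathbb E\frac1{(X'+1)(X'+2)}\le\frac{2bp}{b(b+1)p^2}.\qquad\square$$

A *batch* consists of $b$ uses of one schedule $\tau$. Counting the costs that are at most $y$ gives an estimate $U$ of $\ell_\tau(y)$, for every $y$ at once. The next lemma shows that one allocation of batches can serve all thresholds.

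**Lemma 2.2.** *Let $\mathcal S$ be a nonempty set of schedules, $Y$ a finite set, and $w_\sigma(y)\ge0$ weights. Let $V_y=\mathrm{span}\{x_\tau:\tau\in\mathcal S,\ w_\tau(y)>0\}$. There is a distribution $\pi$ on $\mathcal S$ such that each $W_y=\sum_\tau\pi_\tau w_\tau(y)x_\tau x_\tau^\top$ is invertible on $V_y$, and*
$$\sum_{y:\,w_\sigma(y)>0}w_\sigma(y)\,x_\sigma^\top W_y^{-1}x_\sigma\le d|Y|\qquad\text{for all }\sigma\in\mathcal S.$$

*Proof.* Maximize $\sum_y\ln\det(W_y|_{V_y})$ over $\pi$. The value at the uniform distribution is finite, so all determinants are positive at a maximizer. The derivative toward the point mass at $\sigma$ is the displayed sum minus $\sum_y\dim V_y$. At a maximizer it is nonpositive. $\square$

Let $L=\lceil C(n\ln m+\ln T)\rceil$. Here and below, $C$ denotes a sufficiently large absolute integer constant.

**Lemma 2.3.** *Let $1/\varepsilon\le T$ be a positive integer. Using only schedules in $\mathcal S$, for $O(Ld/\varepsilon^2+L^2|\mathcal S|/\varepsilon)$ periods, one can estimate every $\mu(\sigma)$ with $\sigma\in\mathcal S$ to within $36n\varepsilon$, with probability at least $1-T^{-2}$.*

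*Proof.* Put $Y=\{0,n\varepsilon,\dots,n-n\varepsilon\}$, $b=L/\varepsilon$ and $s=d/\varepsilon^2$.

*Rough estimates.* Run one batch of each $\sigma\in\mathcal S$. Let $w_\sigma(y)$ be the observed frequency of costs at most $y$ if this frequency is at least $\varepsilon$, and $0$ otherwise. By Chernoff bounds, except with probability $e^{-\Omega(L)}$, the frequency is within a factor $2$ of $p_\sigma(y)$ when $p_\sigma(y)\ge\varepsilon/2$, and is below $\varepsilon$ otherwise. After a union bound, we may condition on weights satisfying
$$w_\sigma(y)/2\le p_\sigma(y)\le2w_\sigma(y)\ \text{ if }w_\sigma(y)>0,\qquad p_\sigma(y)\le2\varepsilon\ \text{ if }w_\sigma(y)=0.$$

*Regression.* Take $\pi$ from Lemma 2.2 and run $\lceil\pi_\tau s/b\rceil$ fresh batches of each $\tau$. Fix $y$ and drop it from the notation. For $\pi_\tau w_\tau>0$, let $U_\tau$ be the average of the batch estimates. By Lemma 2.1, its variance is at most $4/(s\pi_\tau w_\tau)$ and its bias is at most $e^{-L/2}\le s^{-1/2}$.

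For $w_\sigma>0$, define
$$\nu=x_\sigma^\top W^{-1}x_\sigma,\qquad c_\tau=\pi_\tau w_\tau\,x_\tau^\top W^{-1}x_\sigma,\qquad\hat\ell_\sigma=\sum_\tau c_\tau U_\tau,$$
where sums range over $\pi_\tau w_\tau>0$. We have $\sum c_\tau x_\tau=x_\sigma$ and $\sum c_\tau^2/(\pi_\tau w_\tau)=\nu$. Since $w_\tau\le1$, Cauchy–Schwarz also gives $\sum|c_\tau|\le\sqrt\nu$. By (1), it follows that $\mathbb E|\hat\ell_\sigma-\ell_\sigma|\le3\sqrt{\nu/s}$.

Set $\hat p_\sigma=\min\{e^{-\hat\ell_\sigma},2w_\sigma\}$. The map $u\mapsto\min\{e^{-u},2w_\sigma\}$ is $2w_\sigma$-Lipschitz and sends $\ell_\sigma$ to $p_\sigma$. Hence
$$\mathbb E|\hat p_\sigma-p_\sigma|\le6\sqrt{w_\sigma\nu/s}.$$
If $w_\sigma=0$, set $\hat p_\sigma=0$.

*Integration.* By Lemma 2.2 and Cauchy–Schwarz, the expected error averaged over $y\in Y$ is at most $6\sqrt{d/s}+2\varepsilon=8\varepsilon$. Since $p_\sigma$ is monotone, replacing the integral for $\mu(\sigma)$ by its Riemann sum costs at most $n\varepsilon$. So $n\varepsilon\sum_y(1-\hat p_\sigma(y))$ estimates $\mu(\sigma)$ with expected error at most $9n\varepsilon$. Its error is at most $36n\varepsilon$ with probability at least $3/4$. Repeat the regression $L$ times, take medians, and apply a union bound. $\square$

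*Proof of Theorem 1.1(a).* Start with all schedules. In phase $k=1,2,\dots$, apply Lemma 2.3 with $\varepsilon=2^{-k}$, and discard each schedule whose estimate exceeds the smallest by more than $72n\varepsilon$. Phase $k$ lasts at least $4^k$ periods, so the lemma applies to every completed phase. Estimation failures contribute $O(n)$ to the regret.

If there is no failure, an optimal schedule always survives, and each period of phase $k$ has regret $O(n2^{-k})$. Phase $k$ therefore costs $O(nLd2^k+nL^2m^n)$. Use this bound while $2^k\le\sqrt{T/(Ld)}$. Each remaining period costs $O(n\sqrt{Ld/T})$. The total is $O(n\sqrt{LdT}+nL^2m^n\log T)$. $\square$

### 2.2 Independent Sizes: Short Horizons

The previous algorithm tries every schedule, and (1) alone cannot avoid this. If $p_\sigma$ falls abruptly to zero as $y$ decreases, the feedback does not say which block is responsible. We overcome this by showing that the locations of such falls are almost additive over jobs.

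Fix $\alpha\in(0,1/4]$. Let $e_j\in[0,1]$ be a quantile satisfying
$$\Pr[P_j<e_j]\le\frac\alpha{2n}\le\Pr[P_j\le e_j],$$
and put $e(A)=\sum_{j\in A}e_j$. The algorithm does not know these numbers. A union bound gives
$$F_A(u)\le\alpha/2\qquad\text{for }u<e(A).\tag{2}$$

**Lemma 2.4.** *Let $h>0$. If $F_A(y)\ge\alpha$ and $F_A(y-h)\le(\frac\alpha{4n})^2$, then $y-(n+1)h\le e(A)\le y$.*

*Proof.* The upper bound follows from (2). Suppose that $e(A)<y-(n+1)h$. The event $y-h<P(A)\le y$ has probability at least $\alpha/2$. On this event, some $j\in A$ has $P_j>e_j+h$, and so $P(A\setminus\{j\})<y-h-e_j$. For some fixed $j$, the last inequality holds with probability at least $\alpha/(2n)$. Independently, $P_j\le e_j$ with probability at least $\alpha/(2n)$. Thus $F_A(y-h)\ge(\frac\alpha{2n})^2$, a contradiction. $\square$

Given $\lambda\in(0,1)$, say that a vector $v$ is *covered* by a list $v_1,\dots,v_k$ if
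$$v=v_0+\sum_{s=1}^kc_sv_s\qquad\text{for some }v_0,c\text{ with }\quad\|v_0\|_2^2/\lambda+\|c\|_2^2\le1.$$
A list covers its own members, and covered vectors stay covered as the list grows.

**Lemma 2.5.** *If none of $v_1,\dots,v_k\in\{0,1\}^D$ is covered by its predecessors, then $k\le D\log_2(1+k/\lambda)$.*

*Proof.* Let $W=\lambda I+\sum_sv_sv_s^\top$ for the current list. If $v^\top W^{-1}v\le1$, then $v_0=\lambda W^{-1}v$ and $c_s=v_s^\top W^{-1}v$ show that $v$ is covered. So appending an uncovered vector at least doubles $\det W$. The trace bound gives $\det(W/\lambda)\le(1+k/\lambda)^D$. $\square$

*Proof of Theorem 1.1(b).* Set
$$\alpha=\frac\varepsilon{11n},\quad\theta=\Big(\frac\alpha{4n}\Big)^{2m},\quad b=\lceil n/\alpha\rceil^{Cm},\quad h=\frac1b,\quad\lambda=\frac{h^2}d.$$
Give each schedule a second feature vector $v_\sigma=\bigotimes_{i=1}^m(1,\mathbf 1_{A_i})$, of dimension $(n+1)^m$.

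We sweep through $y=n,n-h,\dots,0$. The invariant is that each *live* schedule has $p_\sigma(y)\ge\alpha$ and an estimate $\hat p_\sigma(y)$ with error at most $\alpha$. At $y=n$, all schedules are live with estimate $1$. We move from $y$ to $y'=y-h$ as follows.

1. Start empty lists $\mathcal X$ and $\mathcal V$, and consider each live $\sigma$ in turn.
   - If $x_\sigma$ is covered by $\mathcal X$, keep $\sigma$.
   - Otherwise, if $v_\sigma$ is covered by $\mathcal V$, retire $\sigma$.
   - Otherwise, run a batch of $\sigma$. If at least a $\theta/2$ fraction of the costs are at most $y'$, append $x_\sigma$ to $\mathcal X$ and keep $\sigma$. If not, append $v_\sigma$ to $\mathcal V$ and retire $\sigma$.
2. Run a fresh batch for each $\tau$ listed in $\mathcal X$, obtaining an estimate $U_\tau$ of $\ell_\tau(y')$. For each kept $\sigma$, use its covering coefficients to form $\min\{1,\exp(-\sum_\tau c_\tau U_\tau)\}$. Let $\hat p_\sigma(y')$ be the median over $b$ repetitions.
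3. Retire each kept $\sigma$ with $\hat p_\sigma(y')<2\alpha$.

A retired schedule receives the estimate $0$ at $y'$ and below.

Each list has at most $m^n$ members, so Lemma 2.5 gives
$$|\mathcal X|\le d\log_2(1+m^n/\lambda),\qquad|\mathcal V|\le(n+1)^m\log_2(1+m^n/\lambda).$$
The whole sweep therefore takes $2^n(n/\varepsilon)^{O(m)}$ periods. Except with probability $e^{-\Omega(b\theta)}$ per test, schedules listed in $\mathcal X$ have $p_\tau(y')\ge\theta/4$, and those listed in $\mathcal V$ have $p_\tau(y')\le\theta$.

*Kept schedules.* The residual in the cover of $x_\sigma$ has norm at most $h/\sqrt d<1$. So every nonempty block of $\sigma$ occurs in a schedule listed in $\mathcal X$, and the residual is supported on blocks of listed schedules. All such blocks have $F_A(y')\ge\theta/4$. Hence (1) applies, and Lemma 2.1 gives
$$\mathbb E\Big|\sum_\tau c_\tau U_\tau-\ell_\sigma(y')\Big|\le\sqrt{\frac8{b\theta}}+\sqrt{|\mathcal X|}\,e^{-b\theta/4}+h\ln\frac4\theta\le\frac\alpha4.$$
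The median thus has error at most $\alpha$, except with probability $e^{-b/8}$. This preserves the invariant. A schedule retired in Step 3 has $p_\sigma(u)\le3\alpha$ for all $u\le y'$.

*Schedules retired in Step 1.* Consider
$$g(\sigma)=\prod_{i=1}^m(y-e(A_i))=\big\langle v_\sigma,(y,-e)^{\otimes m}\big\rangle.$$
A schedule $\tau$ listed in $\mathcal V$ has $p_\tau(y)\ge\alpha$ and $p_\tau(y')\le\theta$. One of its blocks therefore satisfies the hypotheses of Lemma 2.4, which gives $|g(\tau)|\le2hn^m$. If $v_\sigma$ is covered by $\mathcal V$, then Cauchy–Schwarz yields
$$g(\sigma)^2\le\lambda(2n^2)^m+4h^2n^{2m}|\mathcal V|\le h\,n^{O(m)}\le\alpha^{2m}.$$
So some block of $\sigma$ has $e(A_i)\ge y-\alpha$. By (2), $p_\sigma(u)\le\alpha/2$ for all $u<y-\alpha$. Note that we did not need to identify this block.

A union bound over schedules and thresholds bounds the total failure probability by $\alpha$. If there is no failure, then $h\sum_{y<n}(1-\hat p_\sigma(y))$ is within $h+3n\alpha+\alpha\le5n\alpha$ of $\mu(\sigma)$ for every $\sigma$. After the sweep, use the schedule with the smallest estimate. Its expected regret per period is at most $11n\alpha=\varepsilon$. Each period of the sweep has regret at most $n$. $\square$

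### 2.3 Lower Bound for Independent Sizes

Both lower bounds use the following form of the argument of Auer et al. [2]. For $N\ge2$, put
$$\eta=\min\{1/2,\sqrt{N/(8T)}\},\qquad\text{so that}\qquad\eta T\ge\tfrac13\min\{T,\sqrt{NT}\}.$$

**Lemma 2.6.** *Consider instances $\mathcal D_1,\dots,\mathcal D_N$, disjoint sets of schedules $G_1,\dots,G_N$, and laws $Q_\sigma,Q'_\sigma$ with $\mathrm{KL}(Q_\sigma\|Q'_\sigma)\le\eta^2$. Suppose that under each $\mathcal D_k$:*

*(i) the feedback of $\sigma$ is within total variation distance $1/(8T)$ of $Q'_\sigma$ if $\sigma\in G_k$, and of $Q_\sigma$ otherwise;*

*(ii) $\mu(\sigma)\ge\mathrm{OPT}+\Delta$ for every $\sigma\notin G_k$.*

*Then every algorithm has regret at least $\Delta T/8$ on some $\mathcal D_k$.*

*Proof.* Run the algorithm with feedback laws $Q_\sigma$. Some $G_k$ is used at most $T/N$ times in expectation. Now replace $Q_\sigma$ by $Q'_\sigma$ on $G_k$. By the chain rule, the divergence between the two transcript laws is at most $\eta^2T/N\le1/8$. By Pinsker's inequality, their distance is at most $1/4$. Passing to $\mathcal D_k$ adds at most $1/8$. Hence, under $\mathcal D_k$, the expected fraction of periods spent in $G_k$ is at most $1/2+1/4+1/8$. $\square$

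The divergence condition holds whenever $Q'$ has density $1+\eta\chi$ with respect to $Q$, where $|\chi|\le1$ and $\mathbb E_Q\chi=0$. This follows from $-\ln(1+u)\le-u+u^2$ for $|u|\le1/2$. The condition is preserved when both laws are passed through the same randomized map.

We now prove Theorem 1.2. The idea is to give one job a slight parity bias, which survives only when that job shares a machine with a hidden set of jobs. Two other machines have loads with periodic patterns of periods $3$ and $6$. Together these patterns turn the parity bias into a change in expected makespan. Neither pattern can be used to test for membership in the hidden set.

**Generating functions.** Put $r=\lfloor(n-m)/2\rfloor$, $N=\binom{2r}r$, $K=6\lceil C(n+\ln T)\rceil$ and $M=(r+1)K$. We identify a finitely supported law on $\mathbb Z$ with its generating function in $z$. Let $\|\cdot\|$ be the sum of the absolute values of the coefficients. This norm is submultiplicative.

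With $\zeta=e^{\mathrm i\pi/3}$, define
$$\beta_a(z)=\Big(\frac{1+\zeta^az}2\Big)^K,\qquad a\in\mathbb Z_6.$$
The coefficient of $z^y$ in $\beta_a^k$ is $\zeta^{ay}\phi_{kK}(y)$, where $\phi_t$ is the mass function of $\mathrm{Bin}(t,1/2)$. We have $\|\beta_a\|=1$. For $a\ne a'$,
$$\|\beta_a\beta_{a'}\|\le\Big(\frac{2+|\zeta^a+\zeta^{a'}|}4\Big)^K\le\Big(\frac{2+\sqrt3}4\Big)^K=:\kappa.$$

Call an error *negligible*, and write $\approx$, if it is at most $2^{O(n)}K\kappa$ with an implied constant independent of $C$. For large $C$, each negligible error below is less than $1/(10^3(M+1)^2T)$.

Consider a product of at most $n$ factors, with exponents $k_j\ge1$ and coefficients satisfying $\|u_{j,a}\|\le1$. On expanding it, each of the at most $6^n$ mixed terms has norm at most $\kappa$. Therefore
$$\prod_j\Big(\sum_au_{j,a}\beta_a^{k_j}\Big)\approx\sum_a\Big(\prod_ju_{j,a}\Big)\beta_a^{\sum_jk_j}.\tag{3}$$

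**The instances.** There are $m$ *anchors* and $2r$ *small jobs*. If a job is left over, it has size zero and we ignore it. Two anchors are *hosts*: anchors $1$ and $2$ if $m=3$, and anchors $1$ and $4$ if $m\ge4$.

Small jobs have *weight* $1$, hosts have weight $r+1$, and the other anchors have weight $2r+1$. The total weight is $m(2r+1)$. With $B=5nM$, a job's size is
$$\frac{B\cdot\text{weight}+\text{noise}}{nB},$$
where the noises are independent integers defined next.

Put $\gamma=1$ if $m\ge4$, and $\gamma=1/n$ if $m=3$. For a set $S$ of small jobs, the instance $\mathcal D_S$ gives small job $j$ the noise law
$$\frac1Z\Big(\beta_0+(1-\gamma)(\beta_2+\beta_4)+\gamma\,\mathbf 1[j\in S]\,\beta_3\Big),\qquad Z=1+2(1-\gamma)2^{-K}.$$
Its coefficients are nonnegative because $2\cos(2\pi y/3)\ge-1$. They sum to $1$ because $\beta_2(1)=\beta_4(1)=2^{-K}$ and $\beta_3(1)=0$. Note that $Z^{-r}\approx1$.

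The anchors do not depend on $S$. Anchor $i\le3$ has noise law
$$\frac{1+z}2\beta_0^{k_i}+s_i\frac{1-z}4\big(\beta_{4-i}^{k_i}+\beta_{i-4}^{k_i}\big),$$
where $k_i=1$ for hosts and $k_i=r+1$ otherwise. Anchor $i\ge4$ has noise law $z^{-M}\beta_0$. We will choose the signs in
$$s_1=\pm\eta/\gamma^r,\qquad s_2=\pm1,\qquad s_3=\pm1$$
later. We have $|s_1|\le1$. For $m=3$, this uses $T\ge(2n)^n\ge Nn^{2r}$.

To check that anchor $i\le3$ has a probability law, put $c(y)=s_i\cos((4-i)\pi y/3)$. The coefficient of $z^y$ is
$$\tfrac12\phi_{k_iK}(y)(1+c(y))+\tfrac12\phi_{k_iK}(y-1)(1-c(y-1))\ge0,$$
and the value at $z=1$ is $1$. All noises lie in $[-M,M+1]$, so all sizes lie in $[0,1]$.

The hard instances are the $N$ distributions $\mathcal D_S$ with $|S|=r$. We use $\mathcal D_\emptyset$ for comparison. Let $G_S$ be the set of schedules in which the machine of anchor $1$ holds exactly that anchor and $S$. These sets are disjoint.

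**Lemma 2.7.** *For every choice of signs, there are laws $Q_\sigma,Q'_\sigma$ satisfying the divergence bound and condition (i) of Lemma 2.6. Moreover, if $\sigma\notin G_S$, its feedback laws under $\mathcal D_S$ and $\mathcal D_\emptyset$ are at negligible distance.*

*Proof.* The total noise on a machine is at most $2nM<B/2$ in absolute value. So the makespan is attained only on machines of maximum weight, and this weight is at least $2r+1$. Every such machine holds an anchor, since the small jobs have total weight $2r$.

Apply (3) to the noise on such a machine. Only the $\beta_3$ term can depend on $S$. Among the anchors, only anchor $1$ has a $\beta_3$ component. So this term vanishes unless the machine holds just anchor $1$ and a subset of $S$. Weight at least $2r+1$ then forces the subset to be all of $S$. Since machine loads are independent, the second statement follows.

For $\sigma\in G_S$, equation (3) shows that under $\mathcal D_S$ the noise on the machine of anchor $1$ has law
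$$\approx\Big(\frac{1+z}2\Big)^{M+1}+s_1\gamma^r\Big(\frac{1-z}2\Big)^{M+1}.\tag{4}$$
Under $\mathcal D_\emptyset$ the second term is absent. The other machines have the same laws in both instances.

For these $\sigma$, define $Q'_\sigma$ as the makespan law when this machine has exactly the noise law (4) and the others follow $\mathcal D_\emptyset$. Define $Q_\sigma$ in the same way using only the first term of (4). The likelihood ratio of the two noise laws is $1\pm\eta(-1)^y$, so $\mathrm{KL}(Q_\sigma\|Q'_\sigma)\le\eta^2$.

For $\sigma$ in no $G_S$, let $Q_\sigma=Q'_\sigma$ be its feedback law under $\mathcal D_\emptyset$. Every $Q_\sigma$ is now at negligible distance from the feedback under $\mathcal D_\emptyset$, and (i) follows. $\square$

**Lemma 2.8.** *For some choice of signs, condition (ii) holds with $\Delta=\eta/(128(M+1)^2nB)$.*

*Proof.* Call a schedule *balanced* if every machine has weight $2r+1$. Any two anchors together weigh more than this. So a balanced schedule has one anchor on each machine and $r$ small jobs with each host.

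Under $\mathcal D_\emptyset$, the small jobs are identically distributed, so all balanced schedules have the same expected cost $\mu_0$. An unbalanced schedule has a machine of weight at least $2r+2$, and always costs more. By Lemma 2.7, under $\mathcal D_S$ every $\sigma\notin G_S$ has expected cost at least $\mu_0$, up to a negligible error in units of $1/(nB)$.

Now take a balanced $\sigma\in G_S$ and number the machines by their anchors. Machines $i\ge4$ have noise at most $0$, while machines $1,2,3$ have noise in $\{0,\dots,M+1\}$. So only these three matter. Let $F_1,F_2,F_3$ be their noise distribution functions under $\mathcal D_S$, and let $F$ be the distribution function of $\mathrm{Bin}(M+1,1/2)$.

The partial sums of the coefficients of $(1-z)f(z)$ are the coefficients of $f$. Thus (3) gives
$$\begin{aligned}
F_1(y)&\approx F(y)+\tfrac12s_1\gamma^r(-1)^y\phi_M(y),\\
F_2(y)&\approx\tilde F_2(y):=F(y)+\tfrac12s_2\rho\cos(2\pi y/3)\phi_M(y),\\
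F_3(y)&=F(y)+\tfrac12s_3\cos(\pi y/3)\phi_M(y).
\end{aligned}$$
Here $\rho=1$ if $m\ge4$, and $\rho=(1-1/n)^r\ge1/2$ if $m=3$. Under $\mathcal D_\emptyset$, the only change is that $F_1\approx F$.

The expected maximum noise is $\sum_{y=0}^M(1-F_1(y)F_2(y)F_3(y))$. Therefore
$$nB(\mu_0-\mu(\sigma))\approx\tfrac12s_1\gamma^r\,\Gamma(s_2,s_3),\qquad\Gamma(s_2,s_3):=\sum_{y=0}^M(-1)^y\phi_M(y)\tilde F_2(y)F_3(y).$$

Average $s_2s_3\Gamma(s_2,s_3)$ over the four choices of signs. Since $(-1)^y\cos(\pi y/3)=\cos(2\pi y/3)$ for integer $y$, the average is
$$\frac\rho4\sum_{y=0}^M\phi_M(y)^3\cos^2(2\pi y/3)\ge\frac1{32}\sum_{y=0}^M\phi_M(y)^3\ge\frac1{32(M+1)^2}.$$
Choose $s_2,s_3$ so that $|\Gamma|$ is at least this large, and give $s_1$ the sign of $\Gamma$. These choices do not depend on $S$. Up to a negligible error, $nB(\mu_0-\mu(\sigma))\ge\eta/(64(M+1)^2)$. Since $\eta\ge1/(2\sqrt T)$, the negligible errors use up less than half of this advantage. $\square$

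*Proof of Theorem 1.2.* Lemmas 2.6–2.8 give regret at least $\eta T/\mathrm{poly}(n,\log T)$. Finally, $N\ge4^r/(2r+1)\ge2^{n-m-1}/n$. $\square$

### 2.4 Correlated Sizes

Correlation lets us hide a whole partition. Each pair of jobs exchanges a random amount of work, and the exchange is invisible when the two jobs share a machine. We bias the exchanges in a way that can be seen only if all pairs separated by the hidden partition are also separated by the schedule.

*Proof of Theorem 1.3.* For $k$ arms with losses in $[0,1]$, regret $O(\sqrt{kT})$ is achievable [1]. Our costs lie in $[0,n]$, which gives the upper bound.

**The reference instance.** Let $r=\lfloor n/m\rfloor\ge2$. Use $mr$ jobs, and give the rest size zero and ignore them. Draw independent uniform variables $\xi_j\in\{0,1\}$ for each job and $X_{jk}\in\{0,\dots,m-1\}$ for each ordered pair $j\ne k$. With $B=2n^2m$, set
$$Z_j=B+\xi_j+\sum_{k\ne j}(X_{jk}-X_{kj}),\qquad P_j=\frac{Z_j}{2B}.$$
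Then $|Z_j-B|\le nm$, so $P_j\in[0,1]$. By symmetry, all schedules with $r$ jobs per machine have the same expected cost $\mu_0$. No other schedule is better, because $(r+1)(B-nm)\ge r(B+nm)$.

**The hard instances.** The number of unordered partitions into $m$ blocks of size $r$ is
$$N=\frac{(mr)!}{(r!)^m\,m!}\ge\frac{m^{mr}}{(n+1)^m\,m!}\ge m^nn^{-O(m)},$$
and $N\ge3$. For each such partition $\Pi$, fix an order $A_1,\dots,A_m$ of its blocks and jobs $j_i\in A_i$. Put
$$\Lambda_i=\sum_{j\in A_i}Z_j-\xi_{j_i},\qquad\chi=(-1)^{\sum_i\xi_{j_i}}\cos\Big(\frac{2\pi}m\sum_i\Big(i-\frac{m+1}2\Big)\Lambda_i\Big).$$
The vector $\Lambda$ is independent of the bits $\xi_{j_i}$, so $\mathbb E\chi=0$. Obtain $\mathcal D_\Pi$ by reweighting the law of $(\xi,X)$ with the density $1+\eta\chi$. Let $G_\Pi$ consist of the schedules that induce $\Pi$. All expectations below refer to the reference instance.

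**Feedback.** If $\sigma\notin G_\Pi$, then some machine holds jobs $j\in A_i$ and $k\in A_{i'}$ with $i\ne i'$. The load vector does not depend on $X_{jk}$. Increasing $X_{jk}$ by one shifts the angle in $\chi$ by $2\pi(i-i')/m$, so $\chi$ averages to zero over $X_{jk}$. The load vector therefore has exactly its reference law, which we take as $Q_\sigma$.

For $\sigma\in G_\Pi$, take $Q'_\sigma$ to be the law of the load vector under $\mathcal D_\Pi$. For $\sigma$ in no $G_\Pi$, put $Q'_\sigma=Q_\sigma$. The divergence bound and condition (i) of Lemma 2.6 then hold.

**The gap.** For $\sigma\in G_\Pi$,
$$2B\cdot\mathrm{cost}(\sigma,P)=\sum_{y\ge0}\Big(1-\prod_i\mathbf 1[\Lambda_i+\xi_{j_i}\le y]\Big).$$
Multiply by $(-1)^{\sum_i\xi_{j_i}}$ and average over these $m$ bits. The result is
$$-\sum_{y\ge0}\prod_i\tfrac12\mathbf 1[\Lambda_i=y]=-2^{-m}\,\mathbf 1[\Lambda_1=\dots=\Lambda_m].$$
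When the $\Lambda_i$ are equal, the cosine in $\chi$ is $1$. Hence, under $\mathcal D_\Pi$, the schedule has expected cost $\mu_0-\Delta$, where
$$\Delta=\frac{\eta\,2^{-m}}{2B}\Pr[\Lambda_1=\dots=\Lambda_m].$$

To bound this probability, write $\Lambda_i=rB+Y_i+V_i-V_i'$. Here $Y_i$ is the sum of the other $r-1$ bits in $A_i$,
$$V_i=\sum_{j<k}X_{jk}\big(\mathbf 1[j\in A_i]-\mathbf 1[k\in A_i]\big),$$
and $V_i'$ is the same sum with $X_{kj}$ in place of $X_{jk}$. The vectors $V$ and $V'$ are independent and identically distributed on at most $(n^2m)^m$ values. They therefore agree with probability at least $(n^2m)^{-m}$. Independently, all the $Y_i$ agree with probability at least $r^{-m}$.

Thus $\Delta\ge\eta\,n^{-O(m)}$. Schedules outside $G_\Pi$ still have expected cost at least $\mu_0$, so Lemma 2.6 completes the proof. $\square$

## 3 Conclusion and Future Work

The polynomial regret guarantee of [3] does not extend to makespan. On a fixed number $m\ge3$ of machines and over long horizons, the problem behaves like a bandit with one arm per block when sizes are independent, and one arm per schedule when they are correlated.

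Our bounds for independent sizes do not match everywhere. For fixed $m\ge4$, they agree up to polynomial factors for $T\le2^n\mathrm{poly}(n)$ and for $T\ge(m^2/2)^n$. We have not determined the rate in between, and removing the additive $m^n$ from Theorem 1.1(a) would settle it. Theorem 1.2 does not cover two machines, or three machines at short horizons. It would also be interesting to find the right base when $m$ is proportional to $n$.
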